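# Degree-Bounded Spanning Trees with No Violation on a Stable Set

Claude

*Autonomous unpublished manuscript*

## 0. Abstract.

Degree bounds on a spanning tree can be enforced exactly, by matroid intersection, when the constrained nodes form a stable set. Upper bounds on all the nodes can be enforced to within one. We ask whether guarantees of the two kinds can be had at once. We show that, if the natural linear relaxation is feasible, one can find in polynomial time a spanning tree that satisfies given lower and upper degree bounds on a stable set and exceeds the upper bound of every other node by at most 3. More generally, the exact constraints may be placed on any family of edge-disjoint stars. For nonnegative weights and rationals $\alpha,\beta>1$ with $1/\alpha+1/\beta\le 1$, the exact constraints can be met by a tree whose weight is at most $\alpha$ times the value of the relaxation, and whose degree is at most $\beta b+15$ at each node with bound $b$. Unless P = NP, no constant additive guarantee is possible in polynomial time if the weight must not exceed the optimum, or if stars are replaced by arbitrary sets of at most two edges.

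## 1. Introduction.

Let $G=(V,E)$ be a connected loopless graph, with parallel edges allowed, and let $w$ be a nonnegative rational weight function on $E$. We write $\delta(v)$ for the set of edges at node $v$, and $x(F)$ for $\sum_{e\in F}x_e$. Let $E_1,\dots,E_m$ be disjoint sets of edges, called **color classes**, with integer bounds $l_i\le u_i$. Some edges may be uncolored. A spanning tree $T$ is **admissible** if

$$l_i\le |T\cap E_i|\le u_i\qquad\text{for } i=1,\dots,m.$$

The class $E_i$ is a **star** if $E_i\subseteq\delta(v_i)$ for some designated node $v_i$, its **center**.

Brezovec, Cornuéjols and Glover [BCG] gave an efficient algorithm for finding a minimum weight admissible tree. They applied it to degree bounds on a stable set $V^*$, where the classes are the sets $\delta(v)$, $v\in V^*$ (see also [BHHM]). They also applied it to a relaxation of the traveling salesman problem whose classes are "net stars." In both applications the constrained classes are stars, and in both the resulting tree may have nodes of very large degree.

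We ask how well these remaining degrees can be controlled without giving up admissibility. Given an integer $b_v$ for every node, let (PB) be the problem of finding a minimum weight admissible tree with $d_T(v)\le b_v$ for all $v$. Let $ST(G)$ be the spanning tree polytope. The linear relaxation of (PB) is

$$z=\min\{wx:\ x\in ST(G),\ \ l_i\le x(E_i)\le u_i \text{ for all } i,\ \ x(\delta(v))\le b_v\text{ for all } v\}.\tag{LP}$$

Since (PB) contains the hamiltonian path problem, some violation of the $b_v$ must be allowed.

Assume that every class is a star and that (LP) is feasible. We find in polynomial time an admissible tree with $d_T(v)\le b_v+3$ for all $v$, with no guarantee on its weight. The constant drops to 2 when every edge is colored and $l_i=u_i$ for all $i$. For rationals $\alpha,\beta>1$ with $1/\alpha+1/\beta\le1$, we also find an admissible tree with $w(T)\le\alpha z$ and $d_T(v)\le\beta b_v+15$.

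Without classes, Fürer and Raghavachari [FR] obtained an additive error of 1; see [BFSW] for recent faster algorithms. Goemans [G] obtained error 2, and Singh and Lau [SL] error 1, at no loss in weight. These algorithms may violate the bounds on $V^*$. Lowering those bounds by one beforehand does not help, since it can make the relaxation infeasible. The extensions to other side constraints in [KLS], [Z] and [LOSZ] keep one matroid exact and relax the overlapping side constraints. We must keep two matroids exact, and for arbitrary classes this rules out an additive guarantee (Theorem 3).

The closest earlier work is that of Bansal, Khandekar and Nagarajan [BKN] on arborescences with bounded out-degrees, a special case of (PB). They obtained error 2 without weights. They also obtained the above trade-off for $\alpha\ge2$, with a smaller additive term, and showed that the trade-off cannot be improved relative to the linear program. We know of no earlier additive guarantee that keeps the bounds on an arbitrary stable set exact.

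Our algorithm uses the iterative relaxation scheme of [SL]. From [BKN] we take two ideas: edges that no longer count against any bound become freely available, and edges of large fractional value are bought. The new part is the proof that some bound can always be dropped. It rests on a digraph whose nodes represent whole color classes, as in the state digraph of [BCG], and on the order that a dual solution imposes on it.

Section 2 lists the known results that we use. The algorithm is presented in Section 3 and analyzed in Sections 4 and 5. Section 6 contains the hardness results, and Section 7 the applications.

## 2. Known results.

**Proposition 1.** ([E], [BCG]). The polytope $\{x\in ST(G): l_i\le x(E_i)\le u_i \text{ for all } i\}$ is the convex hull of the admissible trees. A minimum weight admissible tree can be found in polynomial time.

Let $c$ be a real cost function on $E$. For each value $\lambda$, contract the edges of cost less than $\lambda$, delete those of cost greater than $\lambda$, and discard loops. The edge sets of the 2-connected components of the resulting graph, including bridges, are the **blocks** of $c$ at **level** $\lambda$.

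The first statement below is the usual description of minimum spanning trees. The second holds because the base polytope of a connected matroid on $k$ elements has dimension $k-1$ (see [FS]).

**Proposition 2.** The $c$-minimum spanning trees are the unions of one spanning tree from each block. The linear space parallel to their convex hull consists of the vectors that vanish outside the blocks and sum to zero on each block.

**Proposition 3.** ([GT]). A linear program with a finite optimum has a strictly complementary pair of optimal solutions. In such a pair, an inequality, including a nonnegativity constraint, is tight if and only if its multiplier is positive.

We also use the fact that linear programs over $ST(G)$ with explicitly given side constraints can be solved, lexicographically if desired, in polynomial time [GLS].

## 3. The Algorithm.

**Theorem 1.** Assume that every class is a star and that (LP) is feasible. One can find in polynomial time an admissible tree $T$ with $d_T(v)\le b_v+3$ for all $v$. If every edge is colored and $l_i=u_i$ for all $i$, one can achieve $d_T(v)\le b_v+2$.

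**Theorem 2.** Assume that every class is a star, that (LP) is feasible, and that $w\ge0$. Let $\alpha,\beta>1$ be rationals with $1/\alpha+1/\beta\le1$. One can find in polynomial time an admissible tree $T$ with $w(T)\le\alpha z$ and $d_T(v)\le\beta b_v+15$ for all $v$.

One algorithm serves for both theorems. It maintains:

- a set $W$ of **active** nodes, initially $V$;
- residual weights $w'$, initially $w$;
- for each $v\in W$, a budget $r_v$ and disjoint sets $D_v,U_v\subseteq\delta(v)$, initially $r_v=b_v$, $D_v=\delta(v)$ and $U_v=\emptyset$.

An edge is **charged at** $v$ if $v\in W$ and the edge is in $D_v$. An edge is **priced** if it is charged at some node or has positive residual weight. Let $A$ be the set of priced edges. The **current program** is

$$\min\{w'x:\ x\in ST(G),\ \ l_i\le x(E_i)\le u_i\text{ for all } i,\ \ x(D_v)\le r_v\text{ for } v\in W\}.$$

While $W\ne\emptyset$, compute a solution $x$ that minimizes $w'x$ and, subject to this, lexicographically minimizes $(x_e:e\in A)$ in some fixed order. Then perform the first of the following steps that applies, and repeat.

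1. **Delete.** If $x_e=0$ for some $e\in A$, delete $e$ from $G$ and from all sets containing it.
2. **Freeze.** Suppose some class $E_i$ has an edge charged at its center $v$, and $k=x(E_i)$ is an integer. Set $l_i=u_i=k$, decrease $r_v$ by $\max\{0,k-|E_i\cap U_v|\}$, and remove the edges of $E_i$ from $D_v$ and $U_v$.
3. **Uncharge.** If $x_e\ge1/\beta$ for some $e$ charged at $v$, move $e$ from $D_v$ to $U_v$ and decrease $r_v$ by $1/\beta$.
4. **Pay.** If $w'_e>0$ and $x_e\ge1/\alpha$, set $w'_e=0$.
5. **Release.** If $|D_v|\le r_v+K$ for some $v\in W$, remove $v$ from $W$.

When $W=\emptyset$, return a tree of minimum residual weight among those admissible for the current class bounds.

For Theorem 2 we take $K=15$. For Theorem 1 we set $w=0$ and $\beta=1$, omit Steps 3 and 4, and take $K=3$, or $K=2$ in the special case.

**Lemma 1.** Suppose that some step applies in every iteration. Then the algorithm runs in polynomial time and returns an admissible tree with $d_T(v)\le\beta b_v+K$ for all $v$. In the setting of Theorem 2, it also satisfies $w(T)\le\alpha z$.

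**Proof.** Each step leaves $x$ feasible. For Step 2, note that a class is frozen at most once. Before that happens $E_i\subseteq D_v\cup U_v$, and so $x(E_i\cap D_v)\ge k-|E_i\cap U_v|$. By Proposition 1 the final tree exists. It is admissible for the original data because class bounds are only tightened.

There are $O(|E|+|V|)$ iterations. The budgets remain integer combinations of $1$ and $1/\beta$ of polynomial size, so each iteration takes polynomial time.

For $v\in W$, let $k_v$ be the sum of the values $k$ over the frozen classes with center $v$. The inequality

$$|U_v|+k_v\le\beta(b_v-r_v)$$

holds initially and is preserved by every step. Each remaining edge at $v$ lies in $D_v$, in $U_v$, or in a frozen class with center $v$. Taking the values at the time $v$ is released, and using $r_v\ge0$, we get

$$d_T(v)\le |U_v|+k_v+|D_v|\le\beta(b_v-r_v)+r_v+K\le\beta b_v+K.$$

Finally, the value $z'$ of the current program never increases, and Step 4 lowers it by at least $w_e/\alpha$. At the end, therefore, $w(T)\le z'+\alpha(z-z')\le\alpha z$. //

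It remains to show that some step always applies.

## 4. The state digraph.

Throughout this section $W\neq\emptyset$, and neither Step 1 nor Step 2 applies to $x$.

List $A$ as $e_1,e_2,\dots$ in the order used by the algorithm, and obtain $\tilde w$ from $w'$ by adding $\eta^j$ to the weight of $e_j$. For small enough $\eta>0$, the $\tilde w$-optimal solutions of the current program are exactly its lexicographic optima. Thus $x$ is $\tilde w$-optimal, and all $\tilde w$-optimal solutions agree with $x$ on $A$. Note that $\tilde w$ is positive on $A$ and zero elsewhere.

Write the current program, with objective $\tilde w$, using one nonnegative variable for each spanning tree, these variables summing to 1. Take a strictly complementary pair, and let $y\in ST(G)$ be the point given by the primal solution. Call $E_i$ **tight** if $y(E_i)\in\{l_i,u_i\}$.

Let $\pi_i$ be the multiplier of the upper bound on $E_i$ minus that of the lower bound. It is zero unless $E_i$ is tight. Put $\pi(e)=\pi_i$ for $e\in E_i$, and $\pi(e)=0$ for uncolored $e$. Let $\mu_v\ge0$ be the multiplier of the budget of $v$, and define

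$$c_e=\tilde w_e+\pi(e)+\sum\{\mu_v: e\text{ is charged at }v\}.$$

**Lemma 2.**

(i) The point $y$ is a convex combination, with positive coefficients, of all the $c$-minimum spanning trees. Moreover $y_e=x_e>0$ for $e\in A$.

(ii) We have $c_e>\pi(e)$ for priced edges and $c_e=\pi(e)$ for the others.

(iii) No edge of a tight class is charged at the center of that class.

**Proof.** The multiplier of the nonnegativity constraint for a tree $T$ is $c(T)$ minus a constant. Proposition 3 therefore gives the first part of (i). The second part holds because $y$ is $\tilde w$-optimal and Step 1 does not apply. Statement (ii) follows from the definition of $c$.

If $E_i$ is tight, one of its bounds has a positive multiplier, and hence holds with equality at $x$ as well. So $x(E_i)$ is an integer. Since Step 2 does not apply, (iii) follows. //

From now on, blocks are those of $c$. By (i), their union is the support of $y$, which contains $A$.

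Construct a digraph $\Gamma$ with a node for each block, a node for each tight class, and one further node $s_0$. Each edge $e$ of a block becomes an arc whose head is that block. Its tail is the class of $e$ if $e$ lies in a tight class, and $s_0$ otherwise.

Contract all unpriced arcs of $\Gamma$. We call the result the **state digraph** $S$, and its nodes **states**. Its arc set is $A$. The state containing $s_0$ is again denoted $s_0$.

Give $s_0$ level 0, and give a tight class $E_i$ level $\pi_i$. By Lemma 2(ii), all nodes of $\Gamma$ in one state have the same level, and every arc of $S$ leads to a strictly higher level. In particular, $S$ has no loops or dicycles.

Let $\zeta$ be the cycle rank of $S$: the number of arcs, minus the number of states, plus the number of components. Components and degrees in $S$ refer to the underlying undirected graph.

**Lemma 3.**

(i) At every state, the $x$-value of the leaving arcs minus that of the entering arcs is an integer.

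(ii) $\zeta\le|W|$.

**Proof.** Regard $y$ as a flow in $\Gamma$. The flow out of a tight class is an integer, and so is the flow into a block. Net flows sum to zero, so the net flow at $s_0$ is an integer too. Contraction adds net flows together, and $y=x$ on $A$. This proves (i).

The circulations of $S$, with signs unrestricted, form a space of dimension $\zeta$. If $\zeta>|W|$, some nonzero circulation $g$ satisfies $g(D_v)=0$ for all $v\in W$. Each state is connected by unpriced arcs, so $g$ extends to a circulation of $\Gamma$. Set $g=0$ on the edges outside the blocks.

Then $g$ sums to zero on every block and on every tight class. By Proposition 2 and Lemma 2(i), the points $y\pm\varepsilon g$ are feasible for small $\varepsilon>0$. Both are $\tilde w$-optimal, since $y$ is. They differ on $A$, a contradiction. //

We now use the assumption that classes are stars. If a state other than $s_0$ contains blocks, call their union a **cell**, and identify the state with this cell. Every remaining state other than $s_0$ consists of a single class. Each block contained in $s_0$ is also called a cell. Thus the cells partition the support of $y$.

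Starting from the graph $(V,\emptyset)$, add the cells one at a time in order of nondecreasing level. The components at any stage are called **clusters**. We need two observations.

First, *immediately after a cell is added, all its edges lie in one cluster.* Indeed, each block is connected once the lower levels are contracted. The blocks of a cell are linked to one another through classes, and two blocks that contain edges of the same class both meet its center.

Second, *at every stage, the edges of any $c$-minimum tree that have been added so far form a spanning tree of each cluster.* This follows from Proposition 2 by induction on the stages.

A cell is **merging** if its addition reduces the number of clusters that meet $W$. An edge of a cell is **joining** if, just before that cell is added, both its ends lie in clusters that meet $W$.

For a state $X\ne s_0$, define a node set $C(X)$ as follows. If $X$ is a cell, $C(X)$ is the cluster containing it immediately after its addition. If $X$ is a single class, $C(X)$ consists of its center. In either case $C(X)$ contains the center of every class in $X$.

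Call $X$ **marked** if $C(X)$ meets $W$. If $X$ is unmarked, its **home** is the first cell whose addition produces a cluster that contains $C(X)$ and meets $W$.

**Lemma 4.**

(i) There are at most $|W|-1$ merging cells, and every joining edge lies in one. The joining edges in $A$ have total $x$-value at most $|W|-1$.

(ii) A state $Y\ne s_0$ is marked if it is entered by a charged arc, or by an arc from a marked state.

(iii) Let $e$ be a charged arc leaving a state $X\ne s_0$. Either $e$ is joining, or $X$ is unmarked and $e$ lies in the home of $X$.

(iv) An edge charged at both ends is joining, and as an arc it leaves $s_0$.

**Proof.** The number of clusters that meet $W$ falls from $|W|$ to 1, which bounds the number of merging cells. Every edge of a cell belongs to some $c$-minimum tree. By the second observation, its ends lie in different clusters just before the cell is added. So a joining edge makes its cell merging.

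Now insert the edges of a $c$-minimum tree one by one, in the order of their cells. Each joining edge unites two components that meet $W$, so the tree has at most $|W|-1$ joining edges. Averaging with Lemma 2(i) completes the proof of (i).

Let $e$ be an arc leaving $X\ne s_0$, and let $R$ be the cell containing $e$. Then $e$ belongs to a tight class $E_i$ in $X$, and $R$ has a higher level than $X$. Hence, just before $R$ is added, the cluster of $v_i$ contains $C(X)$. In particular, if the head of $e$ is $Y\neq s_0$, then $C(X)\subseteq C(Y)$. This gives the second case of (ii). The first case holds because a charged edge has an end in $W$.

Suppose further that $e$ is charged. By Lemma 2(iii), its end other than $v_i$ is in $W$. If the cluster of $v_i$ meets $W$ just before $R$ is added, then $e$ is joining. Otherwise $X$ is unmarked and $R$ is its home. This proves (iii).

An edge charged at both ends has both ends in $W$, and by Lemma 2(iii) it lies in no tight class. This proves (iv). //

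## 5. Releasing a node.

Write $n=|W|$. In both proofs we discard the isolated states other than $s_0$, which does not change $\zeta$.

**Proof of Theorem 1.** Suppose that Steps 1 and 2 do not apply. By Lemma 1, it suffices to show that Step 5 does. Here every arc of $S$ is charged and every budget is an integer.

Divide the states other than $s_0$ into three types:

- **sources**, which have no entering arc;
- merging cells that are not sources;
- **receivers**, which are the remaining states.

Let their numbers be $N_s$, $N_m$ and $N_r$. Let $\kappa$ be the number of components of $S$ not containing $s_0$. Then

$$|A|=\zeta+N_s+N_m+N_r-\kappa.\tag{1}$$

Let $A_s$ be the set of arcs leaving sources. By Lemma 3(i), each source sends out a positive integer amount. Together with Lemma 4(i), this gives

$$N_s\le x(A_s),\qquad N_m\le n-1.\tag{2}$$

Next we count the receivers. The **group** of a receiver $R$ consists of $R$ and the tails, other than $s_0$, of the arcs entering $R$. Since $R$ is not merging, none of these arcs is joining. By Lemma 4(iii), each such tail is unmarked and has home $R$. By Lemma 4(ii), it is a source, while $R$ itself is marked. It follows that:

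- the groups are disjoint;
- any arc entering a group from outside goes from $s_0$ to its receiver;
- every arc leaving a group is joining, again by Lemma 4(iii).

Let $t$ be the number of receivers entered by an arc from $s_0$, and consider the group of any other receiver. If no arc leaves it, it is one of the $\kappa$ components. Otherwise, by Lemma 3(i), the arcs leaving it have total value at least 1. By Lemma 4(i), this happens for at most $n-1$ groups. Hence

$$N_r\le t+\kappa+n-1.\tag{3}$$

Let $A_0$ be the set of arcs leaving $s_0$, and let $h$ be the number of edges charged at both ends. By Lemma 4(iv), these $h$ edges are in $A_0$ and do not enter receivers. So $t+h\le|A_0|$.

To bound $|A_0|$, consider a component $H$ of $S-s_0$ that is joined to $s_0$ by $d_H\ge1$ arcs. The numbers $d_H-1$ sum to at most $\zeta$. If some arc goes from $H$ to $s_0$, at most $d_H-1$ arcs of $A_0$ enter $H$. Otherwise all $d_H$ arcs enter $H$, and their total value is at least 1 by Lemma 3(i). Summing over $H$ gives

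$$t+h\le|A_0|\le\zeta+x(A_0).\tag{4}$$

The sets $A_s$ and $A_0$ are disjoint. From (1)–(4) and Lemma 3(ii),

$$\begin{aligned}\sum_{v\in W}\bigl(|D_v|-x(D_v)\bigr)&\le |A|-x(A)+h\\&\le \zeta+2(n-1)+(t+h)+x(A_s)-x(A)\\&\le 2\zeta+2(n-1)\ <\ 4n.\end{aligned}$$

So some $v\in W$ has $|D_v|<x(D_v)+4\le r_v+4$. By integrality, $|D_v|\le r_v+3$.

If every edge is colored and $l_i=u_i$ for all $i$, then every class is tight and no arc of $\Gamma$ meets $s_0$. Thus $t=h=0$, and the second line above is less than $3n$. Some $v\in W$ then has $|D_v|\le r_v+2$. //

With weights, $S$ also has arcs that are priced but not charged, and these can form long paths. Such paths turn out to contain few charged arcs.

**Proof of Theorem 2.** Suppose that none of Steps 1–4 applies. We show that $\sum_{v\in W}|D_v|<16n$, so that Step 5 applies. We may assume $A\ne\emptyset$.

Every charged arc has $0<x_e<1/\beta$, and every other arc has $0<x_e<1/\alpha$. By Lemma 3(i), no state has degree 1. The sum of $\deg(X)-2$ over the nonisolated states is at most $2(\zeta-1)$. So at most $2(n-1)$ states have degree 3 or more.

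Call a state **special** if it is $s_0$, is a merging cell, or has degree at least 3. There are at most $3n-2$ special states, and all other states have degree 2.

The arcs of $S$ are thus partitioned into **chains**. A chain is either an undirected path, possibly closed, with special ends and nonspecial interior, or a cycle with no special state. The number of chains is at most $\zeta$ plus the number of special states, and so is less than $4n$. It suffices to show that each chain contributes at most 4 to $\sum|D_v|$.

The head of a joining arc is special, since it is either a merging cell or $s_0$. By Lemma 4(iv), an edge charged at both ends therefore forms a chain by itself, which contributes 2. For every other chain we need only count the charged arcs.

Call a nonspecial state a **turn** if its two arcs both enter it or both leave it. By Lemma 3(i), the two arcs at a turn have values summing to 1. The two arcs at any other nonspecial state have equal values.

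A chain without a turn is a dipath. By Lemma 4(ii), every interior state after its first charged arc is marked. By Lemma 4(iii), any later charged arc is joining, and so ends the chain. Such a chain has at most two charged arcs.

Now consider a chain that has a turn and a charged arc, of value $\theta$ say. The arcs directed the same way along the chain have value $\theta$, and the opposite arcs have value $1-\theta$. Since $1-\theta>1-1/\beta\ge1/\alpha$, the opposite arcs are charged. Applying the same argument to one of them shows that every arc of the chain is charged.

Let $e$, from $X$ to $Y$, be an arc of this chain with neither end special. Then $e$ is not joining, so $X$ is unmarked and has home $Y$. By Lemma 4(ii), the other arc $e'$ at $X$ also leaves $X$. By Lemma 4(iii), either $e'$ enters $Y$, in which case the chain is $\{e,e'\}$, or $e'$ is joining and is an end arc of the chain.

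Thus, unless the chain is a cycle of length two, each of its arcs is an end arc or is next to one. The chain has at most four arcs. //

## 6. Two restrictions that cannot be removed.

Without classes, an additive guarantee is compatible with optimum weight [SL]. We show that this fails for stable sets, and that Theorem 1 fails when the classes need not be stars. The gap is enlarged by replication, a device also used in [LOSZ].

**Theorem 3.** Fix $0<\gamma<1$. Unless P = NP, no polynomial algorithm finds, for every feasible instance of (PB), an admissible tree of weight at most the optimum with $d_T(v)\le b_v+|V|^{1-\gamma}$ for all $v$. This holds in each of the following cases.

(a) The classes are the sets $\delta(v)$ for $v$ in a stable set, $l_i=u_i=2$, and the weights lie in $\{0,1,2\}$.

(b) Every class has at most two edges, $l_i=u_i=1$, and $w=0$.

**Proof.** Take a 3SAT formula with $p$ clauses and an integer $N\ge2$. The **hub** consists of a node $\rho$ joined by edges of weight 0 to clause nodes $q_1,\dots,q_p$. Put $b_{q_j}=2N+1$, and put $b_v=|V|$ for all other nodes.

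(a) For each occurrence of a variable, say in clause $j$, create $N$ paths on three new nodes $a,f,a'$, with edges of weight 0. If the occurrence is positive, add edges $a\rho$ and $a'q_j$. If it is negative, add $aq_j$ and $a'\rho$. These edges have weight 1.

Arrange the paths of each variable cyclically. Between consecutive paths place a new node, joined by edges of weight 2 to $a'$ in the first path and to $a$ in the second. The stable set consists of all the nodes $a$ and $a'$.

An unconstrained minimum spanning tree consists of all edges of weight 0, one edge of weight 1 for each path, and one edge of weight 2 at each connecting node. Suppose such a tree is admissible. If a node $a$ uses its hub edge, then the corresponding $a'$ uses its edge of weight 2, and so the next $a$ uses its hub edge.

Hence, for each variable, either all nodes $a$ use their hub edges, which we read as *true*, or all nodes $a'$ do, which we read as *false*. Every truth assignment arises in this way.

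(b) Make each hub edge a class. For each occurrence of a variable in clause $j$, create $N$ nodes, each with a *true* edge and a *false* edge. These go to $\rho$ and $q_j$ respectively for a positive occurrence, and to $q_j$ and $\rho$ for a negative one.

Arrange the nodes of each variable cyclically, and let the false edge of each node form a class with the true edge of the next. An admissible tree contains the hub, so it has exactly one edge at each new node. For each variable it therefore uses all the true edges or all the false edges. Again every truth assignment arises.

In both cases the degree of $q_j$ is $1+Nk$, where $k$ is the number of false literals in clause $j$. If the formula is satisfiable, (PB) is feasible and its optimum is the weight of an unconstrained minimum spanning tree. Any admissible tree of that weight whose degree violations are less than $N$ then yields a satisfying assignment. Since $|V|\le14Np$, a value of $N$ polynomial in $p$ gives $N>|V|^{1-\gamma}$. //

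## 7. Stable sets and net stars.

Taking the classes $\delta(v)$, $v\in V^*$, in Theorem 1 answers the question of the introduction.

**Corollary 1.** Let $V^*$ be a stable set. Suppose some spanning tree, or merely some point of $ST(G)$, has degree between the integers $l_v$ and $u_v$ at each $v\in V^*$, and at most $b_v$ at each other node. Then one can find in polynomial time a spanning tree that satisfies the bounds on $V^*$ and has degree at most $b_v+3$ elsewhere. If $V-V^*$ is also stable and $l_v=u_v$ on $V^*$, then 3 can be replaced by 2.

For example, suppose that a pair of nodes can be chosen from each edge of a hypergraph so that the pairs form a spanning tree. Apply the last statement to the incidence graph, prescribing degree 2 at each hyperedge. This gives such a choice whose maximum degree is within 2 of the smallest possible.

For arborescences, delete the arcs entering the root. Let the arcs entering each other node form a class with $l_i=u_i=1$, and ignore directions. The admissible trees are the spanning arborescences, so the second part of Theorem 1 recovers the additive bound of [BKN].

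We close with the traveling salesman relaxation of [BCG]. Number the nodes $1,\dots,|V|$, where $|V|\ge3$. The net star of node $i$ is the set of its edges to later nodes. Let $t_i$ be the number of its edges to earlier nodes. The relaxation asks for a spanning tree of $G-1$ that has between $\max\{0,2-t_i\}$ and 2 edges in the net star of each $i\ge2$.

**Corollary 2.** Suppose that the subtour elimination program of $G$ is feasible. For any numbering of the nodes, one can find in polynomial time a spanning tree of $G-1$ that satisfies all the net star constraints and has maximum degree at most 5.

**Proof.** Let $x\ge0$ have degree 2 at every node and value at most $|X|-1$ on the edges inside each nonempty proper subset $X$ of $V$. Its restriction to $G-1$ lies in $ST(G-1)$ and has degrees at most 2. Since $x\le1$, it satisfies the net star constraints. Apply Theorem 1 with $b_v=2$. //

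The constant 3 in Theorem 1 and Corollary 1 cannot be replaced by 0 unless P = NP. We have not determined whether it can be lowered to 2 or to 1.
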